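# Estimating Treatment Effects with Outcomes Missing Not At Random: Optimal Rates with Many Strata and Weak or Null Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized trial, a binary outcome that is missing not at random (MNAR) can still be analyzed if missingness is independent of treatment given the outcome and a stratifying variable. Ruiz de Villa and Badiella (2025) gave asymptotically unbiased estimators for this setting, with a fixed set of strata and a nonzero treatment effect in every stratum. We remove both restrictions and determine the minimax error for the three quantities in their theorem: the response probability in each arm, the average treatment effect (ATE) and the average conditional log-odds ratio. The bounds hold at every sample size and match up to constants, jointly in the number of strata, the smallest stratum effect and the imbalance of the strata between arms. With $n$ patients, $K$ baseline strata and no condition on the effects, the optimal error for the ATE is $\min\{1,\sqrt{K/(n\log(eK))}\}$, even though the two arm probabilities cannot be estimated consistently.

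## 1 Introduction

Patients often leave a randomized clinical trial (RCT) because of how they are doing. The outcome is then MNAR, and randomization does not protect a complete-case comparison. Intercurrent events add a further difficulty, since they may be caused by the treatment and may themselves cause withdrawal.

Ruiz de Villa and Badiella (2025), henceforth RB, study this problem in the estimand framework. Let $T$ be the treatment, $O$ a binary outcome, $A$ the indicator that $O$ is available, and $W$ a categorical vector with $T\perp\!\!\!\perp A\mid W,O$. Their main result (Theorem 2) expresses $P(O\mid T)$, the ATE and the average conditional log-odds ratio (AC-LOR) in terms of observed data. It concludes that the plug-in estimators are asymptotically unbiased.

Their formula divides, in each stratum, by the observed association between treatment and outcome. It therefore excludes the null hypothesis, and it cannot be evaluated in sparsely populated strata. RB discuss both problems and propose bounds and a heuristic smoothing. Sparse strata are to be expected in their design: four questions on a five-point scale and one binary intercurrent event already give $2\cdot5^4=1250$ strata.

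In this paper we determine how much accuracy these two problems cost. Our contributions are the following:

- We construct estimators of all three quantities that are defined for every data set and need no lower bound on the stratum effects or on the stratum sizes.
- We bound their mean squared error in finite samples and prove that no estimator improves on the bounds by more than a constant factor.
- We show that, with baseline strata, the ATE is uniformly estimable exactly when $K=o(n\log n)$, null effects included.
- We find the exact order of the additional error when the strata depend on treatment, as they do when they include an intercurrent event.

Section 2 reviews earlier work and sets up the model. Section 3 gives the estimators and the main theorem. Section 4 works through an example, and Section 5 discusses the results and their limits. Proofs are in the Appendix.

## 2 Treatment-independent missingness in RCTs

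### 2.1 Recent advances

Identification under $T\perp\!\!\!\perp A\mid W,O$ has a long history. Ma et al. (2003) and Mohan et al. (2013) give graphical treatments, and Imai (2009) treats randomized experiments with binary outcomes. The treatment acts as a shadow variable in the sense of d'Haultfœuille (2010) and Miao and Tchetgen Tchetgen (2016). Chen et al. (2023) and Díaz (2026) develop this view for causal effects, under completeness or range conditions.

Several recent papers weaken the requirement that the shadow variable be associated with the outcome. Zuo and Yang (2026, Theorem 2) show that a null stratum effect is identified although the outcome distribution in that stratum is not. Chen et al. (2026) obtain sharp bounds without completeness. Bücker (2026) studies inference under a parametric response model as the association vanishes. These papers do not give minimax rates for treatment effects. Identification at the null also leaves open how well the ATE can be estimated near the null, or when many small errors are added over strata.

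For fully observed outcomes and $K$ confounder categories, Zeng et al. (2024) prove a lower bound of order $n^{-1/2}+K/(n\log n)$ on the root mean squared error. Tan and Syrgkanis (2026) report a matching upper bound. That difficulty comes from an unknown propensity score and disappears in an RCT. The one studied here remains when treatment is randomized.

Our methods descend from work on nonsmooth functionals. The scheme of estimating an approximation without bias, and proving optimality with two nearly indistinguishable priors, goes back to Lepski et al. (1999) and Cai and Low (2011). Jiao et al. (2015) and Wu and Yang (2016) developed it for discrete distributions. Rates of the form $\sqrt{K/(n\log K)}$ are known for the $L_1$ distance (Jiao et al., 2018) and for Lipschitz additive properties (Hao and Orlitsky, 2019). Here the functional involves a ratio with a vanishing denominator, and we need the sharp dependence on the distance to that singularity.

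### 2.2 The observed data

We observe $n$ independent copies of $(W,T,A,O^*)$, where $W\in\{1,\dots,K\}$ and $O^*=O$ if $A=1$ and is missing otherwise. The allocation probabilities $p_t=P(T=t)$ are known. Write

$$q_w=P(W=w),\quad p_{tw}=P(T=t\mid w),\quad \mu_{tw}=P(O=1\mid T=t,w),\quad \tau_w=\mu_{1w}-\mu_{0w}.$$

The targets are those of RB:

$$\Phi_t=P(O=1\mid T=t),\qquad \Delta=\Phi_1-\Phi_0,\qquad L=\sum_w q_w\log\frac{\mu_{1w}(1-\mu_{0w})}{\mu_{0w}(1-\mu_{1w})}.$$

Under randomization $\Delta$ is the ATE, and $L$ is the AC-LOR.

Each stratum has six observable cells, with probabilities $x_w=(a_0,b_0,d_0,a_1,b_1,d_1)$. Here $a_t$, $b_t$ and $d_t$ are the probabilities of having $W=w$, $T=t$ and, respectively, an observed success, an observed failure and a missing outcome.

## 3 Optimal estimation under MNAR with binary outcomes

### 3.1 Assumptions

Fix $0<\epsilon\le1/10$ and suppose $p_0,p_1\ge2\epsilon$. Throughout, $c$ and $C$ are positive constants that depend only on $\epsilon$, and $\asymp$ means equality up to such constants.

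**Assumption 1.** In every stratum with $q_w>0$:

1. $P(A=1\mid T=t,W=w,O=o)=\pi_{ow}$ does not depend on $t$.
2. $\pi_{ow}\ge\epsilon$ and $p_{tw}\ge\epsilon$ for all $o,t$.
3. $|\tau_w|\ge\gamma$ and $|p_{1w}-p_1|\le\eta$.

For $\gamma,\eta\in[0,1]$, let $\mathcal P(K,\gamma,\eta)$ be the set of such distributions. In statements about $L$ we also require $\epsilon\le\mu_{tw}\le1-\epsilon$.

The third condition only indexes the problem, since it is empty for $\gamma=0$ and $\eta=1$. We call $\gamma$ the *relevance* and $\eta$ the *imbalance*. In RB's O-Attributable scenarios $W$ is recorded at baseline, so $\eta=0$. In their S-Attributable scenarios $W$ includes an intercurrent event, and $\eta$ may be positive. Every distribution for which their formula is defined in all strata belongs to one of these classes with $\gamma>0$, once $\epsilon$ is small enough.

### 3.2 Estimating treatment effects

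We write $|x|$ for the $\ell_1$ norm. Squares, square roots and products of vectors are taken coordinatewise. Define

$$m=\frac{n\log(eK)}{K},\qquad \bar\gamma=\max\{\gamma,\,m^{-1/2}\}.$$

The number $m\le n$ acts as the effective size of a stratum. If $m<1$ we set all estimators to zero. Otherwise we construct them in three steps.

**Step 1: a regularized weight.** For $x=(a_0,b_0,d_0,a_1,b_1,d_1)\in\mathbb R_+^6$, put $u_t=a_t+b_t+d_t$ and

$$D(x)=a_1b_0-a_0b_1,\qquad U(x)=u_1b_0-u_0b_1.$$

Under Assumption 1 we have $a_t=q_wp_{tw}\mu_{tw}\pi_{1w}$ and $b_t=q_wp_{tw}(1-\mu_{tw})\pi_{0w}$. Hence

$$D(x_w)=q_w^2\,p_{0w}p_{1w}\,\pi_{0w}\pi_{1w}\,\tau_w,\qquad U(x_w)=D(x_w)/\pi_{1w}. \tag{1}$$

So $U/D=1/\pi_{1w}$ when $\tau_w\ne0$, which is the known identification argument.

Fix three $C^2$ functions on $\mathbb R$:

- $\varphi$ has compact support and $\varphi(y)=y$ on $[1,1/\epsilon]$;
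- $\chi$ is $0$ on $[-1/2,1/2]$ and $1$ outside $(-1,1)$;
- $\lg$ equals $\log$ on $[\epsilon^3,1]$.

With $\beta=\epsilon^4m^{-1/2}$, let

$$V(x)=\varphi\Big(\frac{U(x)}{D(x)}\Big)\,\chi\Big(\frac{D(x)}{\beta|x|^2}\Big),$$

and $V(x)=0$ if $D(x)=0$. The contributions of a stratum to the targets are represented by

$$F_{\Phi_t}=\frac{a_t}{p_t}V,\qquad F_\Delta=F_{\Phi_1}-F_{\Phi_0},\qquad F_L=|x|\Big(\lg\frac{a_1}{|x|}+\lg\frac{b_0}{|x|}-\lg\frac{a_0}{|x|}-\lg\frac{b_1}{|x|}\Big).$$

All of them are set to zero at $x=0$. They are continuous and homogeneous of degree one.

**Step 2: smoothing on the square-root scale.** The function

$$Q(v)=\Big(\frac{\sin(v/6)}{v/6}\Big)^6\qquad\text{satisfies}\qquad |Q(v)|\le C\,\frac{e^{|\operatorname{Im}v|}}{(1+|v|)^6},\quad v\in\mathbb C. \tag{2}$$

Let $\kappa=Q/\int_{\mathbb R}Q$ and $\omega^2=\log(eK)/24$. For each function $F$ of Step 1, define

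$$H_F(z)=\int_{\mathbb R^6}F(y^2)\prod_{i=1}^6\omega\,\kappa\big(\omega(z_i-y_i)\big)\,dy,\qquad z\in\mathbb C^6. \tag{3}$$

Since $|F(y^2)|\le C|y|^2$, the bound (2) shows that $H_F$ is entire. It is also even in each coordinate. Thus $H_F(z)=G_F(z^2)$ for an entire function $G_F(x)=\sum_{j\in\mathbb N^6}G_jx^j$.

For a vector of counts $N\in\mathbb N^6$, define the finite sum

$$\widehat F(N)=\sum_{j\le N}G_j\prod_{i=1}^6N_i(N_i-1)\cdots(N_i-j_i+1). \tag{4}$$

**Step 3: adding over strata.** Draw $M\sim\mathrm{Poisson}(n/2)$ independently of the data. If $M>n$, return zero. Otherwise let $N_w$ be the cell counts in stratum $w$ among the first $M$ patients. For each target $\psi\in\{\Phi_0,\Phi_1,\Delta,L\}$, compute

$$\tilde\psi=\frac2n\sum_{w=1}^K\widehat{F_\psi}(N_w). \tag{5}$$

The estimator $\hat\psi$ is the projection of $\tilde\psi$ onto $[0,1]$ for $\Phi_t$, onto $[-1,1]$ for $\Delta$, and onto $[2\log\epsilon,-2\log\epsilon]$ for $L$. It does not use $\gamma$ or $\eta$.

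Denote the minimax error by

$$\mathcal R_\psi(K,\gamma,\eta)=\inf_{\check\psi}\ \sup_{P\in\mathcal P(K,\gamma,\eta)}\big\{E_P(\check\psi-\psi)^2\big\}^{1/2},$$

where the infimum is over all estimators, randomized or not. The main result follows. Its two parts are proved in Sections 6.1 and 6.2.

**Theorem 1.** *Define*

$$r_\Delta=\Big(1+\frac{\eta}{\bar\gamma}\Big)\Big(\frac1{\sqrt n}+\frac1{\bar\gamma m}\Big),\qquad r_{\Phi_t}=\frac1{\bar\gamma}\Big(\frac1{\sqrt n}+\frac1{\bar\gamma m}\Big),\qquad r_L=\frac1{\sqrt n}+\frac1m.$$

*Let $\psi$ be any of $\Phi_0,\Phi_1,\Delta,L$.*

*(a) For all $n,K\ge1$, all $\gamma,\eta\in[0,1]$ and all $P\in\mathcal P(K,\gamma,\eta)$,*

$$\big\{E_P(\hat\psi-\psi)^2\big\}^{1/2}\le C\min\{1,r_\psi\}.$$

*(b) If $\gamma\le1/50$, and either $K\ge2$ or $\eta=0$, then*

$$\mathcal R_\psi(K,\gamma,\eta)\ge c\min\{1,r_\psi\}.$$

Substituting particular values of $\gamma$ and $\eta$ gives the following cases. Consistency is meant uniformly over the class.

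**Corollary 1.** *Let $K\ge2$ and $\gamma\le1/50$.*

1. *With baseline strata and no relevance condition ($\eta=\gamma=0$),*
$$\mathcal R_\Delta\asymp\min\Big\{1,\sqrt{\frac{K}{n\log(eK)}}\Big\},\qquad \mathcal R_{\Phi_t}\asymp1.$$
*The ATE is estimable at rate $n^{-1/2}$ if and only if $K$ is bounded, and consistently if and only if $K=o(n\log n)$.*
2. *With any imbalance and no relevance condition, $\mathcal R_\Delta\asymp\min\{1,\ \eta+m^{-1/2}\}$.*
3. *With fixed imbalance $\eta>0$, the ATE is consistently estimable if and only if $\gamma^2n\log(eK)/K\to\infty$. The same criterion applies to $\Phi_t$ for every $\eta$.*
4. *With fixed relevance $\gamma>0$, all targets have minimax error of order $\min\{1,n^{-1/2}+1/m\}$, with constants depending on $\gamma$. The rate is $n^{-1/2}$ if and only if $K=O(\sqrt n\log n)$. For the AC-LOR this also holds with $\gamma=0$.*

### 3.3 The estimators in practice

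RB list two obstacles to evaluating their formula: empty cells and equal observed effects of the two treatments. Neither needs special handling here. The function $\widehat F$ is defined on all count vectors and depends only on $n,K,\epsilon$ and the allocation, so it can be specified before unblinding.

The random number $M$ serves to make the counts independent. Averaging $\hat\psi$ over $M$ and over the order of the patients gives a deterministic estimator. By Jensen's inequality its risk is no larger.

## 4 An example

The following family shows where the rates come from, and it is also used for the lower bounds. For $|\xi|\le1/2$ and $|s|\le1/4$, consider a stratum with

$$p_{tw}=p_t,\quad \pi_{1w}=\frac1{2+\xi},\quad \pi_{0w}=\frac1{2-\xi},\quad \mu_{0w}=\frac{2+\xi}4,\quad \tau_w=\Big(1-\frac{\xi^2}4\Big)s. \tag{6}$$

Both $\pi_{ow}$ are at least $2/5$, both $\mu_{tw}$ lie in $[1/8,7/8]$, and $|\tau_w|\ge15|s|/16$. The cell probabilities within the stratum are

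$$\mathbf p(\xi,s)=\tfrac14\Big(p_0,\ p_0,\ 2p_0,\ p_1\{1+(2-\xi)s\},\ p_1\{1-(2+\xi)s\},\ 2p_1(1+\xi s)\Big). \tag{7}$$

All six are at least $c$, and the log-odds ratio is $\log\frac{1+(2-\xi)s}{1-(2+\xi)s}$.

The data depend on $\xi$ only through $\xi s$. As $s\to0$, information about $\xi$ disappears, and with it information about $\mu_{0w}$. An error in $\xi$, however, enters $\tau_w$ multiplied by $s$. This cancellation makes the ATE easier to estimate than its two terms. Imbalance weights the two arms of a stratum differently, so a multiple $\eta$ of the error in $\mu_{0w}$ survives.

The effect $\tau_w$ is linear along each line $\xi=\text{constant}$ in the $(s,\xi s)$ plane, but it is not a linear function on that plane. Three such lines suffice to expose this singularity at the null, and they give the lower bound for the ATE.

## 5 Discussion

Theorem 1 replaces an asymptotic statement under a nonzero-effect condition by finite-sample bounds of optimal order. It also shows that the choice of strata matters. With a fixed number of baseline strata, weak effects do not slow the estimation of the ATE. Once an intercurrent event is among the stratifying variables, the worst-case error is of order at least $\eta$ unless the stratum effects are large compared with $m^{-1/2}$. The AC-LOR is insensitive to both relevance and imbalance, which makes quantitative the robustness that RB emphasize.

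The results have several limits. Outcomes are binary and strata are categorical. We have not optimized the constants or their dependence on $\epsilon$, and we report no simulations, so we make no claim about performance at a particular trial size. The lower bounds concern the model of RB's Theorem 2, in which stratum labels carry no further information. A parametric model across strata, or elicited probabilities taken to be the true $\pi_{ow}$, would define a smaller model in which faster rates can hold.

## 6 Appendix

### 6.1 Proof of Theorem 1(a)

If $m<1$, every $r_\psi$ is at least one and the claim follows because the targets are bounded. Assume $m\ge1$, so that $\bar\gamma\le1$ and $\beta\le1$.

#### 6.1.1 An expansion that is valid near the null

For $x\in\mathbb R_+^6\setminus\{0\}$, let $\rho(x)=\max\{|D(x)|/|x|^2,\beta\}\le1$.

**Lemma 1.** *Let $F=\ell V$, where $\ell$ is linear with coefficients bounded by $1/\epsilon$. Let $\lambda\in\mathbb R^6_+\setminus\{0\}$, $\rho=\rho(\lambda)$ and $\Gamma_\lambda=1+|\ell(\lambda)|/(\rho|\lambda|)$. Then $|\nabla F(\lambda)|\le C\Gamma_\lambda$, and for every $x\in\mathbb R_+^6$,*

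$$|F(x)-F(\lambda)-\nabla F(\lambda)\cdot(x-\lambda)|\le C\,\frac{\Gamma_\lambda}{\rho}\,|\sqrt x-\sqrt\lambda|^2.$$

*The same bounds hold for $F_L$ with $\Gamma_\lambda=\rho=1$.*

*Proof.* On the orthant $|x|$ is linear, and $V$ is $C^2$ away from the origin. On the support of $V$ we have $|D|\ge\rho(x)|x|^2/2$ and $|U/D|\le C$. Differentiating the identity $D\cdot(U/D)=U$ once and twice gives $|\nabla^k(U/D)|\le C(\rho(x)|x|)^{-k}$ there, for $k=1,2$.

The $k$-th derivatives of the factor $\chi$ are at most $C(\beta|x|)^{-k}$, and they vanish unless $\rho(x)=\beta$. Therefore

$$|\nabla^kV(x)|\le C\,(\rho(x)|x|)^{-k},\qquad k=0,1,2. \tag{8}$$

This gives the gradient bound.

Put $\delta=|x-\lambda|/|\lambda|$. We claim that

$$|V(x)-V(\lambda)|\le C\min\{1,\delta/\rho\},$$

$$|V(x)-V(\lambda)-\nabla V(\lambda)\cdot(x-\lambda)|\le C\min\{\delta/\rho,\ \delta^2/\rho^2\}.$$

The gradient of $D(x)/|x|^2$ is at most $C/|x|$. So if $\delta\le c\rho$ for a small $c$, every point $x'$ on the segment from $\lambda$ to $x$ has $|x'|\ge|\lambda|/2$ and $\rho(x')\ge\rho/2$. Both claims then follow from Taylor's theorem and (8). If $\delta>c\rho$, they follow from $|V|\le C$ and (8) at $\lambda$.

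The remainder for $F$ equals $\ell(\lambda)$ times the remainder for $V$, plus $\ell(x-\lambda)\{V(x)-V(\lambda)\}$. It is therefore at most

$$C\big(|\ell(\lambda)|+\rho|\lambda|\big)\min\Big\{\frac\delta\rho,\frac{\delta^2}{\rho^2}\Big\}\le C\,\frac{\Gamma_\lambda}\rho\,|\lambda|\min\{\delta,\delta^2\}.$$

With $y=|\sqrt x-\sqrt\lambda|/\sqrt{|\lambda|}$ we have $\delta\le2y+y^2$. Hence $\min\{\delta,\delta^2\}\le9y^2$, which proves the bound.

Finally, $F_L$ is $|x|$ times a function satisfying (8) with $\rho\equiv1$, so the same proof applies. ∎

#### 6.1.2 Bias and variance in one stratum

**Lemma 2.** *Let $F$ be continuous on $\mathbb R_+^6$ and let $\lambda\in\mathbb R_+^6$. Suppose that, for some $g\in\mathbb R^6$ and $B\ge0$,*

$$|F(x)-F(\lambda)-g\cdot(x-\lambda)|\le B|\sqrt x-\sqrt\lambda|^2\qquad\text{for all }x\in\mathbb R_+^6.$$

*If $N$ has independent Poisson coordinates with means $\lambda$, then*

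$$|E\widehat F(N)-F(\lambda)|\le C\,\frac{|g|+B}{\omega^2},\qquad \operatorname{Var}\widehat F(N)\le C\big(|g|^2|\lambda|+B^2\sqrt K\big).$$

*Proof.* Let $G=\sum_jG_jx^j$ be any entire function with real coefficients, and let $\widehat G$ be the sum in (4). The Poisson factorial moments are $\lambda^j$ and $\sum_j|G_j|\lambda^j<\infty$, so $E\widehat G=G(\lambda)$.

Let $\zeta_1,\dots,\zeta_6$ be independent complex variables with density $e^{-|\zeta_i|^2}/\pi$. We first show that

$$E\widehat G^2\le E\,|G(\lambda+\sqrt\lambda\,\zeta)|^2. \tag{9}$$

The map $G\mapsto\widehat G$ sends $(x-\lambda)^j$ to the Charlier polynomial $\mathsf C_j(N)$, defined by

$$\sum_j\mathsf C_j(N)\frac{s^j}{j!}=\prod_ie^{-s_i\lambda_i}(1+s_i)^{N_i}.$$

The product of two such generating functions, at $s$ and $s'$, has expectation $\exp\sum_i\lambda_is_is_i'$. So the $\mathsf C_j$ are orthogonal and $E\mathsf C_j^2=j!\lambda^j$.

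Expand $G=\sum_j\tilde G_j(x-\lambda)^j$. The partial sums converge locally uniformly, so their Taylor coefficients at zero converge. Their transforms (4) thus converge to $\widehat G$ for each $N$. Fatou's lemma gives $E\widehat G^2\le\sum_j\tilde G_j^2\,j!\lambda^j$. In polar coordinates, Parseval's identity shows that this sum is the right side of (9).

Now write $F(x)=F(\lambda)+g\cdot(x-\lambda)+R(x)$. The construction (3)–(4) is linear in $F$. Since $\kappa$ is an even density, it sends the affine part to

$$F(\lambda)+g\cdot(N-\lambda)+\omega^{-2}\Big(\int v^2\kappa(v)\,dv\Big)\sum_ig_i.$$

This part has bias at most $C|g|/\omega^2$ and variance at most $|g|^2|\lambda|$.

For the remainder put $z=\sqrt\lambda$. Since $z_i\ge0$, we have $|R(y^2)|\le B|y-z|^2$ for all $y\in\mathbb R^6$. For $z'\in\mathbb C^6$, substitute $y=\operatorname{Re}z'-v/\omega$ in (3) and use (2). This gives

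$$|H_R(z')|\le CB\,\big(|z'-z|^2+\omega^{-2}\big)\,e^{\omega|z'-z|}. \tag{10}$$

Taking $z'=z$ bounds the mean of $\widehat R$ by $CB/\omega^2$.

Next let $z_i'$ be a square root of $\lambda_i+z_i\zeta_i$ with nonnegative real part. Then $|z_i'+z_i|\ge z_i$ and $|z_i'-z_i||z_i'+z_i|=z_i|\zeta_i|$. Hence $|z_i'-z_i|\le|\zeta_i|$, which is also true when $z_i=0$. By (9), (10), $\omega^2\ge1/24$ and $2\omega|\zeta_i|\le2\omega^2+|\zeta_i|^2/2$,

$$E\widehat R^2\le CB^2\,E\big[(1+|\zeta|^4)e^{2\omega|\zeta|}\big]\le CB^2e^{12\omega^2}=CB^2\sqrt{eK}.$$

Combining the two parts proves the lemma. ∎

#### 6.1.3 Adding over strata

Extend the sample to an infinite sequence and define $\tilde\psi$ by (5) for every $M$. All cell counts are then independent Poisson variables, and $N_w$ has mean $\lambda_w=nx_w/2$. The projection cannot increase the error. The event $M>n$ has probability at most $e^{-cn}$, so it adds at most $C/n$ to the mean squared error. It suffices to bound the error of $\tilde\psi$.

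**The targets $\Delta$ and $\Phi_t$.** For $\Delta$, set $\ell=a_1/p_1-a_0/p_0$ and $\Gamma=1+\eta/\bar\gamma$. For $\Phi_t$, set $\ell=a_t/p_t$ and $\Gamma=1/\bar\gamma$. In both cases $F_\psi=\ell V$ and $\psi=\sum_{w:q_w>0}\ell(x_w)/\pi_{1w}$. For $\Delta$,

$$|\ell(x_w)|=q_w\pi_{1w}\Big|\frac{p_{1w}}{p_1}\mu_{1w}-\frac{p_{0w}}{p_0}\mu_{0w}\Big|\le Cq_w(|\tau_w|+\eta),$$

while $|\ell(x_w)|\le Cq_w$ for $\Phi_t$. Together with (1) and $|\tau_w|\ge\gamma$, this gives in both cases

$$|\ell(x_w)|\le Cq_w\Gamma\max\{|\tau_w|,\bar\gamma\},\qquad \rho(x_w)\ge\epsilon^4\max\{|\tau_w|,\bar\gamma\}. \tag{11}$$

If $|\tau_w|\ge m^{-1/2}$, then (1) gives $V(x_w)=1/\pi_{1w}$ exactly. A stratum with smaller $|\tau_w|$ can exist only if $\bar\gamma=m^{-1/2}$, and then $\bar\gamma=1/(\bar\gamma m)$. So (11) implies

$$\Big|\sum_wF_\psi(x_w)-\psi\Big|\le\frac{C\Gamma}{\bar\gamma m}. \tag{12}$$

The quantities $\rho(\lambda)$ and $\Gamma_\lambda$ are invariant under scaling of $\lambda$. By (11) and Lemma 1, Lemma 2 applies at every $\lambda_w\ne0$ with $|g|\le C\Gamma$ and $B\le C\Gamma/\bar\gamma$. At $\lambda_w=0$ it applies with $g=0$ and $B=C$.

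By homogeneity, $(2/n)F_\psi(\lambda_w)=F_\psi(x_w)$. Using also $\sum_w|\lambda_w|=n/2$, we obtain

$$\Big|E\tilde\psi-\sum_wF_\psi(x_w)\Big|\le\frac{C\Gamma K}{\bar\gamma n\omega^2}\le\frac{C\Gamma}{\bar\gamma m},$$

$$\operatorname{Var}\tilde\psi\le C\Gamma^2\Big(\frac1n+\frac{K^{3/2}}{\bar\gamma^2n^2}\Big)\le C\Gamma^2\Big(\frac1n+\frac1{\bar\gamma^2m^2}\Big).$$

With (12), the root mean squared error is at most $Cr_\psi$.

**The target $L$.** The four observed-outcome cells of $x_w$ are at least $\epsilon^3q_w$, and the factors $\pi_{ow}$ and $p_{tw}$ cancel in $a_1b_0/(a_0b_1)$. So $\sum_wF_L(x_w)=L$ exactly. The last two displays hold with $\Gamma$ and $\bar\gamma$ replaced by one, which gives $Cr_L$.

Finally, the projection keeps every error below $C$. ∎

### 6.2 Proof of Theorem 1(b)

We first treat $\eta=0$. These bounds carry over to every $\eta$ by inclusion of the classes, which settles $\Phi_t$ and $L$. Section 6.2.5 supplies the remaining term for $\Delta$. Exchanging the arms shows that it suffices to consider $\Phi_0$ among the $\Phi_t$.

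We may assume $m\ge1$. Indeed, $m$ equals $n$ at $K=1$, decreases in $K$, and changes by a factor of at most two from $K$ to $K+1$. If $m<1$, pass to the subclass with fewer strata for which $1\le m<2$. All the rates there are at least $1/2$.

#### 6.2.1 Two-point bounds

Use a single stratum of the form (6). By (7), the chi-square divergence between $\mathbf p(\xi,s)$ and $\mathbf p(\xi',s')$ is at most $C\{(s-s')^2+(\xi s-\xi's')^2\}$. Apply Le Cam's two-point method to the following pairs $(\xi,s)$, all of which have $|\tau_w|\ge\gamma$.

- The pair $(0,1/8)$ and $(0,1/8+c/\sqrt n)$ gives $\mathcal R_\Delta,\mathcal R_L\ge c/\sqrt n$.
- The pair $(0,2\gamma)$ and $(c/(\bar\gamma\sqrt n),2\gamma)$ gives $\mathcal R_{\Phi_0}\ge c/(\bar\gamma\sqrt n)$. It is admissible because $\bar\gamma\sqrt n\ge1$.

It remains to prove

$$\mathcal R_\Delta\ge\frac c{\bar\gamma m},\qquad \mathcal R_{\Phi_0}\ge\frac c{\bar\gamma^2m},\qquad \mathcal R_L\ge\frac cm. \tag{13}$$

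If $K$ is below a constant $K_0$, then $m\ge n/K_0$, and (13) follows from the two-point bounds because $1\le1/\bar\gamma\le\sqrt m$. We therefore assume $K\ge K_0$, with $K_0$ large.

#### 6.2.2 An interpolation formula

The next lemma is a variant of the classical interpolation formulas for entire functions (Boas, 1954). For $j\in\mathbb Z$ and $k=1,2$, let

$$v_j=j+\tfrac12,\qquad c_{kj}=\frac{(-1)^jQ(v_j)}{\pi v_j^k}.$$

By (2), $\sum_j|c_{kj}|(1+v_j^4)<\infty$.

**Lemma 3.** *Let $g$ be entire, and suppose $g(v)/(1+|v|)^2$ is bounded on every horizontal strip. For $Y\ge1$ and $k=1,2$,*

$$\Big|g^{(k-1)}(0)-\sum_jc_{kj}g(v_j)\Big|\le Ce^{-(\pi-1)Y}\int_{\mathbb R}\frac{|g(y+\mathrm iY)|+|g(y-\mathrm iY)|}{(1+|y|)^6}\,dy.$$

*In particular, the left side is zero for polynomials of degree at most two.*

*Proof.* The function $g(v)Q(v)/(v^k\cos\pi v)$ has residue $g^{(k-1)}(0)$ at zero, because $Q(v)/\cos\pi v$ is even and equals one there. Its residue at $v_j$ is $-c_{kj}g(v_j)$.

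Integrate over rectangles with horizontal sides on $\operatorname{Im}v=\pm Y$ and vertical sides at large integers. On the vertical sides $|\cos\pi v|\ge1$, so their contribution tends to zero. On the horizontal sides use (2) and $|\cos\pi v|\ge\sinh\pi Y$. For polynomials, let $Y\to\infty$. ∎

#### 6.2.3 Two nearly indistinguishable priors

Put $h^2=1/(4\log(eK))$. For $\Delta$ and $\Phi_0$, take $J=\max\{1,\lfloor1/(50\bar\gamma)\rfloor\}$, so that $J\asymp1/\bar\gamma$. For $L$, take $J=1$. In all cases $J^2\le m$ and $\gamma\le1/(50J)$.

Let $s_*\in[1/8,1/4]$ be an absolute constant, to be chosen below. For $\xi\in\{-\frac12,0,\frac12\}$ and $v\in\mathbb C$, define

$$\lambda(\xi,v)=h^2\big\{(J+v)^2\,\mathbf p(\xi,s_*)+J^2\,\mathbf p(\xi,-s_*)\big\}.$$

Since $\mathbf p$ is affine in $s$, for real $v$ this equals $u(v)\,\mathbf p(\xi,s(v))$, where

$$u(v)=h^2\{(J+v)^2+J^2\},\qquad s(v)=s_*\,\frac{(J+v)^2-J^2}{(J+v)^2+J^2}.$$

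At $v=v_j$, the number $y=|J+v_j|$ is at distance at least $1/2$ from $J$. Thus

$$|s(v_j)|\ge s_*\frac{|y-J|}{y+J}\ge\frac{s_*}{4J+1}\ge\frac1{40J}.$$

Every such stratum therefore has $|\tau_w|\ge\frac{15}{16}\cdot\frac1{40J}\ge\gamma$.

Define two signed measures on pairs $(\xi,v)$:

$$\nu_1=(\delta_{1/2}-\delta_{-1/2})\otimes\sum_jc_{1j}\delta_{v_j},\qquad \nu_2=(2\delta_0-\delta_{1/2}-\delta_{-1/2})\otimes\sum_jc_{2j}\delta_{v_j}.$$

Both integrate to zero any integrable function of $v$ alone, in particular $1$ and $u$. So $\nu_k$ is an absolute constant times $\nu_k^+-\nu_k^-$, for two probability measures $\nu_k^\pm$. These give $u$ the same mean, and $v$ has a bounded fourth moment under both. We use $\nu_2$ for $\Delta$, and $\nu_1$ for $\Phi_0$ and $L$.

**The data are close.** Let $\Pi_\lambda(N)=\prod_ie^{-\lambda_i}\lambda_i^{N_i}/N_i!$, also for complex $\lambda$. Since $|z^2|-\operatorname{Re}z^2=2(\operatorname{Im}z)^2$ and the coordinates of $\mathbf p$ add to one,

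$$\sum_N|\Pi_{\lambda(\xi,v)}(N)|=\exp\sum_i\big(|\lambda_i|-\operatorname{Re}\lambda_i\big)\le e^{2h^2(\operatorname{Im}v)^2}. \tag{14}$$

Apply Lemma 3 to $g(v)=\Pi_{\lambda(\xi,v)}(N)$ for each $\xi$ and $N$. The vector $\lambda(\xi,0)=2h^2J^2\,\mathbf p(0,0)$ does not depend on $\xi$, and $\partial_v\lambda(\xi,0)=2h^2J\,\mathbf p(\xi,s_*)$ is affine in $\xi$. Hence $g(0)$ is constant in $\xi$ and $g'(0)$ is affine in $\xi$. The first difference in $\nu_1$ cancels $g(0)$, and the second difference in $\nu_2$ cancels $g'(0)$.

Sum the error terms over $N$ using (14), and take $Y=1/(2h^2)$. This yields

$$\sum_N\Big|\int\Pi_{\lambda(\xi,v)}(N)\,d\nu_k\Big|\le Ce^{2h^2Y^2-(\pi-1)Y}\le Ce^{-1/(2h^2)}\le\frac C{K^2}. \tag{15}$$

**The targets are apart.** Let $f_\psi(\xi,v)$ be $u(v)$ times the value of $\psi$ within the stratum. By (6),

$$f_{\Phi_0}=\frac{2+\xi}4\,u(v),\qquad f_\Delta=\Big(1-\frac{\xi^2}4\Big)s_*h^2(2Jv+v^2).$$

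Both are quadratic in $v$, so Lemma 3 gives

$$\int f_{\Phi_0}\,d\nu_1=\frac{h^2J^2}2,\qquad \int f_\Delta\,d\nu_2=\frac{s_*h^2J}4.$$

For $L$ we have $J=1$. Write $y_j=|1+v_j|$ and $\sigma_j=(y_j^2-1)/(y_j^2+1)$. Then

$$h^{-2}\!\int f_L\,d\nu_1=\sum_jc_{1j}(y_j^2+1)\log\frac{1-\frac94s_*^2\sigma_j^2}{1-\frac{25}4s_*^2\sigma_j^2}=\sum_{l\ge1}\frac{(25/4)^l-(9/4)^l}{l}\,s_*^{2l}\sum_jc_{1j}(y_j^2+1)\sigma_j^{2l}.$$

This power series in $s_*$ converges for $|s_*|<2/5$. If it vanished identically, the finite signed measure $\sum_jc_{1j}(y_j^2+1)\sigma_j^2\,\delta_{\sigma_j^2}$ on $[0,1]$ would have all moments zero, and so would be zero.

However, $\sigma_j^2=(5/13)^2$ only when $y_j\in\{3/2,2/3\}$, that is, for $j=0$ and $j=-3$. Both $c_{1,0}$ and $c_{1,-3}$ are positive, so the measure has an atom there. We can therefore fix $s_*\in[1/8,1/4]$ at which the series is nonzero.

Let $\theta=h^2J$ for $\Delta$, $\theta=h^2J^2$ for $\Phi_0$, and $\theta=h^2$ for $L$. With the corresponding $\nu_k$, we have shown the first inequality in

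$$\Big|\int f_\psi\,d(\nu_k^+-\nu_k^-)\Big|\ge c\theta,\qquad \operatorname{Var}_{\nu_k^\pm}(f_\psi)+\operatorname{Var}_{\nu_k^\pm}(u)\le C\theta^2. \tag{16}$$

The second follows from the fourth moment of $v$, the identity $u=2h^2J^2+h^2(2Jv+v^2)$, the formula for $f_\Delta$, and $|f_{\Phi_0}|,|f_L|\le Cu$.

#### 6.2.4 From priors to trials

For $w<K$, draw $(\xi,v)$ independently from $\nu_k^+$, or independently from $\nu_k^-$, and let $\lambda_w=\lambda(\xi,v)$. Let $\lambda_K=100n\,\mathbf p(0,1/4)$ and $\Lambda=\sum_w|\lambda_w|$. The strata (6), with weights $q_w=|\lambda_w|/\Lambda$, define a random $P\in\mathcal P(K,\gamma,0)$.

Its target is $\psi=S/\Lambda$, where $S$ is the sum of the $K-1$ values of $f_\psi$ and a fixed contribution from stratum $K$. The mean $\bar\Lambda$ of $\Lambda$ is the same under both priors. Since $Kh^2J^2\le n/4$, it satisfies $100n\le\bar\Lambda\le Cn$.

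Put $\psi^\pm=E_\pm S/\bar\Lambda$. Then

$$\psi-\psi^\pm=\frac{(S-E_\pm S)-\psi\,(\Lambda-\bar\Lambda)}{\bar\Lambda},\qquad|\psi|\le C.$$

By (16),

$$d:=|\psi^+-\psi^-|\ge\frac{cK\theta}n,\qquad E_\pm(\psi-\psi^\pm)^2\le\frac{CK\theta^2}{n^2}.$$

For $K_0$ large, Chebyshev's inequality gives $|\psi-\psi^\pm|<d/4$ with probability at least $9/10$ under the corresponding prior.

Now observe independent Poisson counts with means $\lambda_w$. Under each prior the strata are independent. By (15), the two marginal laws of the counts are within $C/K\le1/2$ in total variation.

The total count is Poisson with mean $\Lambda\ge100n$, so it is below $n$ with probability at most $1/50$. Otherwise, the first $n$ patients in a random ordering form an independent sample from $P$.

Suppose an estimator had root mean squared error at most $d/20$ throughout the class. Apply it to this sample and choose the nearer of $\psi^+$ and $\psi^-$. Under each prior, this test errs with probability at most $1/25+1/50+1/10<1/4$. That contradicts the total variation bound.

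Hence $\mathcal R_\psi\ge d/20\ge cK\theta/n$. Since $Kh^2/n=1/(4m)$, this proves (13) and completes the case $\eta=0$.

#### 6.2.5 The cost of imbalance

Let $K\ge2$ and $P\in\mathcal P(K-1,\gamma,0)$. Put $\alpha_1=(1+\epsilon\eta)/2$ and $\alpha_0=(1-\epsilon\eta)/2$. Keep a patient in arm $t$ with probability $\alpha_t$. Otherwise, replace the record by one with the same $T=t$, with $W=K$, $A=1$ and $O\sim\mathrm{Bernoulli}(1/4+t/2)$.

This turns a sample from $P$ into a sample from a law $P'$ with the same allocation. The values of $\pi_{ow}$ and $\tau_w$ in the old strata are unchanged, and the new stratum has $\tau_K=1/2$. In every stratum,

$$|P'(T=1\mid w)-p_1|\le\frac{p_0p_1(\alpha_1-\alpha_0)}{\alpha_0}\le\epsilon\eta.$$

So $P'\in\mathcal P(K,\gamma,\eta)$. Moreover,

$$\Delta(P')=\alpha_1\Delta(P)+\epsilon\eta\,\Phi_0(P)+\text{a known constant}.$$

Estimating $\Delta(P')$ and $\Delta(P)$ and applying Minkowski's inequality gives

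$$\epsilon\eta\,\mathcal R_{\Phi_0}(K-1,\gamma,0)\le\mathcal R_\Delta(K,\gamma,\eta)+\mathcal R_\Delta(K-1,\gamma,0)\le2\,\mathcal R_\Delta(K,\gamma,\eta).$$

Replacing $K$ by $K-1$ changes the rates only by a constant factor. Also $r_{\Phi_0}\le2$, because $\bar\gamma^2n\ge\bar\gamma^2m\ge1$. The case $\eta=0$ therefore yields $\mathcal R_\Delta(K,\gamma,\eta)\ge c\,\eta\,r_{\Phi_0}$.

We already have $\mathcal R_\Delta(K,\gamma,\eta)\ge c\min\{1,\ n^{-1/2}+1/(\bar\gamma m)\}$. Since

$$r_\Delta=\frac1{\sqrt n}+\frac1{\bar\gamma m}+\eta\,r_{\Phi_0},$$

the two bounds together give $\mathcal R_\Delta(K,\gamma,\eta)\ge c\min\{1,r_\Delta\}$. ∎
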